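\documentclass[a4paper, 11pt]{article}
\usepackage[textwidth=151mm, hcentering, vmargin={24mm,32mm}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\setlist{noitemsep,topsep=2pt,parsep=3pt}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\MSO}{\mathrm{MSO}}
\newcommand{\GML}{\mathrm{GML}}
\newcommand{\GMSC}{\mathrm{GMSC}}
\newcommand{\FCMPA}{\mathrm{FCMPA}}
\newcommand{\GNNR}{\mathrm{GNN}[\R]}
\newcommand{\GNNF}{\mathrm{GNN[F]}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\dir}{\mathrm{dir}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\sL}{\mathrm L}
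\newcommand{\sR}{\mathrm R}
\newcommand{\ms}[1]{\{\!\{#1\}\!\}}
\newcommand{\rl}{\mathrel{{:}{-}}}

\title{Graph neural networks and MSO on undirected graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Relative to monadic second-order logic, recurrent graph neural networks with reals are known to match the graded modal substitution calculus when messages travel one way along directed edges. We prove this for undirected graphs, for two-way message passing and for several edge relations, with no bound on the degree. The result holds over finite graphs and permits quantification over sets of edges, and it replaces reals by floats at a polynomial cost in rounds. We also identify the properties concerned: they are exactly those definable by positive non-backtracking programs.
\end{abstract}

\section{Introduction}

A recurrent graph neural network (GNN) keeps a feature vector at every node of a graph and updates it, for an unlimited number of rounds, from the vectors of the neighbours. A node is accepted once it visits an accepting vector. Networks that compute with reals ($\GNNR$s) can express undecidable properties, whereas networks that compute with floating-point numbers ($\GNNF$s) are finite-state devices and correspond to the graded modal substitution calculus ($\GMSC$). Ahvonen, Heiman, Kuusisto and Lutz \cite{AHKL} showed that the difference disappears for properties definable in monadic second-order logic ($\MSO$). Ahvonen, Heiman and Kuusisto \cite{AHK} gave a second proof based on distributed automata.

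That theorem concerns directed graphs in which a node hears only its successors, and both proofs evaluate the $\MSO$-formula on trees. It does not apply to a network that hears predecessors as well. Nor does it apply to a formula and a network that agree only on finite undirected graphs, a standard domain for GNNs, because such agreement says nothing about the formula on directed or infinite trees.

In this paper we prove the theorem for these settings, and we strengthen both its hypothesis and its conclusion. The formula may belong to $\MSO_2$, which also quantifies over sets of edges, and it needs to agree with the network only on finite graphs. The resulting $\GNNF$ is at most polynomially slower, on every input, than any $\GNNR$ for the same property. Moreover, the relative characterization becomes an exact one: a property is both $\MSO_2$-definable and expressible by a $\GNNR$ if and only if it is defined by a positive program that never sends information back along the edge it came from. All such properties turn out to be definable in plain $\MSO$. The theorem of \cite{AHKL,AHK} follows as a corollary.

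The closest other results are the following. Janin and Walukiewicz \cite{JW} identified bisimulation-invariant $\MSO$ with the $\mu$-calculus, and Colcombet, Doumane and Kuperberg \cite{CDK} proved this over finite transition systems. These theorems concern one-way bisimulation without counting. Janin and Lenzi \cite{JL} studied the link between topologically closed regular tree languages and greatest fixed points. For two-way communication there are characterizations relative to first-order logic (see \cite{Otto} and the survey \cite{KL}), and Pflueger, Tena Cucala and Kostylev \cite{PTK} gave one for recurrent GNNs relative to a local fixed-point fragment of $\MSO$. Networks that halt globally or converge are compared with $\mu$-calculi in \cite{BVVV,Bonet}.

\section{Preliminaries}

We write $[m]$ for $\{1,\dots,m\}$, $\cP(S)$ for the power set of $S$ and $\cM(S)$ for the set of finite multisets over $S$. The \textbf{truncation} $\mu_{|k}$ of a multiset $\mu$ lowers all multiplicities above $k$ to $k$. Note that the truncation of a sum of multisets, or of the image of a multiset under a map, is determined by the truncations of the given multisets.

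Fix a finite set $\Pi$ of proposition symbols and a finite set $D$ of \textbf{directions} with an involution $d\mapsto\bar d$. A \textbf{model} is a tuple $M=(W,(R_d)_{d\in D},V)$, where $R_d\subseteq W\times W$, the relation $R_{\bar d}$ is the converse of $R_d$, and $V\colon W\to\cP(\Pi)$ gives the \textbf{labels} of the nodes. A \textbf{dart} is a triple $e=(u,d,v)$ with $(u,v)\in R_d$. It has \textbf{tail} $u$, \textbf{head} $v$, direction $\dir(e)=d$ and \textbf{reverse} $\bar e=(v,\bar d,u)$. Darts are always added and removed together with their reverses. We require the set $E(u)$ of darts with tail $u$ to be finite for every $u$. With one direction, models are undirected graphs. With two mutually reverse directions $+$ and $-$, they are directed graphs in which a node sees its successors and predecessors separately.

A model is \textbf{simple} if it has no loops and no two darts with the same tail and head. A class $\cC$ of models is \textbf{standard} if it contains all simple models, or if it consists of finite models and contains all finite simple ones. We write $(M,w)\in\cC$ when $M\in\cC$ and $w$ is a node of $M$. A \textbf{node property} over $\cC$ is a class of such pointed models.

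\subsection{Graph neural networks over reals and floats}

A $\GNNR$ gives each node $u$ a real vector $x^0_u$ depending only on $V(u)$, and continues by
\[
x^{t+1}_u=\mathrm{COM}\Big(x^t_u,\ \big(\mathrm{AGG}_d(\ms{x^t_v\mid (u,v)\in R_d})\big)_{d\in D}\Big),
\]
where $\mathrm{COM}$ and the $\mathrm{AGG}_d$ are arbitrary functions. It \textbf{accepts} $(M,w)$ \textbf{in round} $t$ if $x^t_w$ lies in a designated set, and it accepts $(M,w)$ if it does so in some round. A $\GNNF$ uses a finite floating-point system in place of $\R$. As in \cite{AHKL,AHK}, its aggregation is bounded: $\mathrm{AGG}_d(\mu)=\mathrm{AGG}_d(\mu_{|k})$ for some fixed $k$.

\subsection{Logics}

Graded modal logic $\GML$ has the Boolean connectives and the modalities $\Diamond^d_{\ge j}\varphi$, stating that at least $j$ of the $R_d$-successors satisfy $\varphi$. A \textbf{program of} $\GMSC$ has finitely many head predicates $X$, each with clauses $X(0)\rl\varphi_X$ and $X\rl\psi_X$. Here $\varphi_X$ and $\psi_X$ are $\GML$-formulae, and $\psi_X$ may contain head predicates. The first clause defines $X$ in round $0$, and the second defines it in round $t+1$ from the predicates of round $t$. A node is accepted if an appointed predicate holds there in some round.

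The logic $\MSO$ quantifies over nodes and sets of nodes. The logic $\MSO_2$ also quantifies over subsets of the relations $R_d$. Equivalently, it is $\MSO$ on the incidence structure, whose elements are the nodes and the darts.

A \textbf{tree} is a connected simple model without cycles, with a distinguished root. If a dart $(u,d,v)$ points away from the root, then $v$ is a \textbf{$d$-child} of $u$. The \textbf{prefix} $T_n$ is the restriction of a tree $T$ to depth at most $n$. A walk, viewed as a sequence of darts, is \textbf{non-backtracking} if no dart is immediately followed by its reverse. The \textbf{unravelling} $U(M,w)$ is the tree of non-backtracking walks from $w$. A walk has the label of its endpoint, and extending it by $e$ gives a $\dir(e)$-child.

A \textbf{non-backtracking program} $\Lambda$ has finitely many head predicates, one of them appointed, and a rule $X\rl\psi_X$ for each. The body $\psi_X$ is a positive Boolean combination of literals $p$ and $\neg p$ with $p\in\Pi$, and of \textbf{atoms}
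\[
\Diamond^d_{\ge j}\theta\qquad\text{and}\qquad\Box^d_{<j}\theta ,
\]
where $j\ge1$ and $\theta$ is a positive Boolean combination of head predicates. Empty conjunctions and disjunctions are allowed. The program is evaluated on a tree in \textbf{stages}.
\begin{itemize}
\item At stage $0$ all atoms are false.
\item A head predicate holds at a node at stage $t$ if its body is made true by the label of the node and the atoms that hold there at stage $t$.
\item At stage $t+1$, the atom $\Diamond^d_{\ge j}\theta$ holds if at least $j$ of the $d$-children satisfy $\theta$ at stage $t$. The atom $\Box^d_{<j}\theta$ holds if fewer than $j$ of them fail $\theta$ at stage $t$.
\end{itemize}
The program \textbf{accepts} a tree \textbf{at stage} $t$ if the appointed predicate then holds at the root. It accepts $(M,w)$ if it accepts $U(M,w)$ at some stage.

\subsection{Counting message-passing automata}

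A \textbf{bounded finite counting message-passing automaton} (bounded $\FCMPA$) has a finite set $S$ of states, an initialization function $\cP(\Pi)\to S$ and a set of accepting states. Its transition function $\delta\colon S\times\cM(D\times S)\to S$ satisfies $\delta(s,\mu)=\delta(s,\mu_{|k})$ for some fixed $k$. In every round, a node $u$ applies $\delta$ to its own state and to the multiset that records the direction and the state of the head of each dart in $E(u)$. Acceptance is as for GNNs. Thus edges have no memory, and a node shows the same state to all its neighbours.

\subsection{Notions on equivalence}

A formula, program, network or automaton \textbf{defines} or \textbf{expresses} $P$ \textbf{over} $\cC$ if $P$ is the class of those $(M,w)\in\cC$ that it accepts. Nothing is required outside $\cC$.

A bounded $\FCMPA$ translates round by round into a $\GMSC$-program with one head predicate per state, as in \cite[Proposition 3.1]{AHKL}. It also translates round by round into a $\GNNF$ and into a $\GNNR$: encode the states by unit vectors, and aggregate by the coordinatewise sum capped at $k$.

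\section{Reals, floats and MSO with two-way communication}

The result of \cite{AHKL,AHK} states that, for one-way message passing on directed graphs, an $\MSO$-definable property is expressible by a $\GNNR$ exactly when it is definable in $\GMSC$. We prove the following, for every set $D$ of directions.

\begin{theorem}\label{main}
Let $P$ be a node property over a standard class $\cC$. The following are equivalent over $\cC$.
\begin{enumerate}
\item $P$ is definable in $\MSO_2$ and expressible by a $\GNNR$.
\item $P$ is definable by a non-backtracking program.
\item $P$ is definable in $\MSO$ and expressible by a bounded $\FCMPA$.
\end{enumerate}
Furthermore, $\GNNR$s, $\GNNF$s and $\GMSC$ express the same $\MSO_2$-definable properties over $\cC$. The automaton in 3 and a polynomial $f$ can be chosen so that, if any $\GNNR$ expressing $P$ accepts $(M,w)\in\cC$ in round $t$, then the automaton accepts it by round $f(\min(t,|W|))$.
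\end{theorem}

The proof is completed at the end of the section. We begin with some facts about unravellings. A \textbf{covering} $h\colon M'\to M$ is a label-preserving map such that $(u,d,v)\mapsto(h(u),d,h(v))$ is a bijection from $E(u)$ to $E(h(u))$ for each $u$. It induces an isomorphism $U(M',u)\cong U(M,h(u))$. The map sending a walk to its endpoint is a covering $U(M,w)\to M$. The \textbf{$n$-ball} of a node $w$ is the submodel induced by the nodes within distance $n$ of $w$. If this ball is a tree, then it is isomorphic to $U(M,w)_n$. The next fact is well known; see \cite{Otto} for its use in modal logic.

\begin{proposition}\label{cover}
Let $\cC$ be standard, $(M,w)\in\cC$ and $n\in\N$. There is a simple $(M',w')\in\cC$ such that $U(M',w')\cong U(M,w)$ and the $n$-ball of $w'$ is a tree.
\end{proposition}
\begin{proof}
If $M$ is infinite, take $U(M,w)$. Otherwise consider the group generated by the darts, subject to $e\bar e=1$. It is a free product of cyclic groups, so it is residually finite, and every non-empty word without a factor $e\bar e$ is non-trivial in it. Choose a finite quotient $\Gamma$ in which all such words of length at most $2n+2$ remain non-trivial. Let $M'$ have the nodes $W\times\Gamma$, labelled as in $M$, and a dart $((u,g),d,(v,ge))$ for each $g\in\Gamma$ and each dart $e=(u,d,v)$. The projection to $M$ is a covering. Hence $M'$ has no non-empty closed non-backtracking walk of length at most $2n+2$, and we can take $w'=(w,1)$.
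\end{proof}

A property $P$ is \textbf{open} if for each $(M,w)\in P$ there is a $t$ such that $P$ contains every $(M',w')\in\cC$ with $U(M',w')_t\cong U(M,w)_t$. The state of a network or automaton at $w$ in round $t$ depends only on $U(M,w)_t$. Likewise, each round of a $\GMSC$-program depends only on some prefix. All these formalisms therefore define open properties. The theorem rests on two main lemmas.

\begin{lemma}\label{toprogram}
Let $P$ be open and $\MSO_2$-definable over a standard class $\cC$. There is a non-backtracking program that accepts a tree $T$ at stage $t$ if and only if no $(M,w)\in\cC\setminus P$ satisfies $U(M,w)_t\cong T_t$.
\end{lemma}

\begin{lemma}\label{fromprogram}
Let $\Lambda$ be a non-backtracking program with $m$ atoms. Over all models, $\Lambda$ is equivalent to an $\MSO$-formula and to a bounded $\FCMPA$. If $\Lambda$ accepts $U(M,w)$ at stage $t$, then the automaton accepts $(M,w)$ within $O((t+1)^{m+2})$ rounds, where the constant depends only on $\Lambda$.
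\end{lemma}

\subsection{An informal strategy}

In Lemma \ref{toprogram} we cannot evaluate the formula on an unravelling, since the unravelling may lie outside $\cC$. We study instead the set $K$ of limits of unravellings of models outside $P$.
\begin{itemize}
\item By crossing an edge of one model with an edge of another, we show that the Myhill--Nerode congruence of $K$ has finitely many classes (Lemma \ref{index}).
\item By pumping a piece that is attached at only two nodes, we show that the congruence counts children only up to a threshold (Lemmas \ref{pump} and \ref{threshold}).
\item The program then rules out, stage by stage, the classes that are incompatible with the prefix seen so far. This step adapts the idea in \cite{AHK} of following all extensions of a prefix at once.
\end{itemize}

The difficulty in Lemma \ref{fromprogram} is that a program computes a message for each dart, while an automaton has only finitely many bits per node. Consider the rules $X\rl\Box_{<1}Y$ and $Y\rl\Diamond_{\ge1}X$ on the undirected graph with edges $u_iv_j$ for $1\le j\le i\le n$. They find the unique perfect matching by repeatedly removing leaves: $X$ eventually holds at $u_i$, when entered from $v_j$, exactly if $i=j$. Suppose the nodes are given boundedly many colours and $n$ is large. Then two pairs $(u_i,v_i)$ and $(u_j,v_j)$ with $j<i$ are coloured alike, and the edge $u_iv_j$ looks the same as $u_iv_i$. So messages cannot be read off the states of the endpoints, and we recompute them whenever they are needed.
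\begin{itemize}
\item The messages of any stage are described by boundedly many acyclic orientations, in each of which every vertex has small in-degree or small out-degree (Lemma \ref{orient}).
\item Such an orientation can be recovered from these small numbers, both by an automaton and by an $\MSO$-formula.
\end{itemize}

\subsection{Expressing MSO with non-backtracking programs}

Throughout this subsection, $\cC$ is standard, and $P$ is open and defined over $\cC$ by an $\MSO_2$-formula $\varphi(x)$. All models that we construct are simple, and they are finite if $\cC$ consists of finite models. Hence they belong to $\cC$.

A \textbf{piece} is a model $H$ with finite sets $H_{i,d}$ of nodes, called \textbf{ports}, for $i\in\{1,2\}$ and $d\in D$. Given distinct nodes $u_1,u_2$ of a model $M$, we form $M\oplus_{u_1,u_2}H$ from the disjoint union of $M$ and $H$ by adding the darts $(u_i,d,v)$ for all $v\in H_{i,d}$. The disjoint union of $j$ copies of $H$ is denoted $jH$. We use $\varphi$ only through the following standard consequence of the composition method.

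\begin{lemma}\label{compose}
The pieces can be divided into finitely many \textbf{types}, and a number $N\ge2$ can be chosen, such that the following hold.
\begin{enumerate}
\item For fixed $M$ and nodes $u_1,u_2,w$ of $M$, the truth of $\varphi(w)$ in $M\oplus_{u_1,u_2}H$ depends only on the type of $H$.
\item For every piece $H$, the pieces $(N-1)H$, $NH$ and $(N+1)H$ have the same type.
\end{enumerate}
\end{lemma}
\begin{proof}
A set of added darts can be represented by sets of ports. Thus the truth of $\varphi(w)$ in $M\oplus_{u_1,u_2}H$ is expressed by a fixed monadic sentence, say of quantifier rank $r$, about the disjoint union of the incidence structures of $(M,u_1,u_2,w)$ and $H$. Let the type of $H$ be its monadic theory of rank $r$. The rank-$r$ theory of a disjoint union is determined by those of the summands (see \cite{Mak}), which gives 1.

For 2, use the variant of monadic logic that has only set variables. We show by induction on $r$, for all finite signatures, that there is an $n_r$ such that $n_rH$ and $(n_r+1)H$ have the same rank-$r$ theory for every structure $H$. Take $n_0=2$ and $n_{r+1}=bn_r$, where $b$ is the number of rank-$r$ theories, and both $b$ and $n_r$ refer to the signature with one more set. A set chosen in $n_{r+1}H$ gives the same rank-$r$ theory to at least $n_r$ copies, and we answer it by repeating one of them. A set chosen in $(n_{r+1}+1)H$ gives the same theory to at least $n_r+1$ copies, and we answer it by omitting one. Finally put $N=n_r+1$.
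\end{proof}

Let $K$ be the set of trees $T$ such that, for every $n$, some $(M,w)\in\cC\setminus P$ has $U(M,w)_n\cong T_n$. This set is \textbf{closed}: if every prefix of $T$ is the corresponding prefix of a member of $K$, then $T\in K$. Since $P$ is open, every $(M,w)\in\cC$ satisfies
\begin{equation}\label{eqK}
(M,w)\notin P\iff U(M,w)\in K.
\end{equation}

A \textbf{context} $C$ is a tree with a chosen node and a chosen direction $d$. The tree $C[S]$ is obtained by attaching the root of a tree $S$ as a new $d$-child of that node. Write $S\sim S'$ if $S\in K\Leftrightarrow S'\in K$, and $C[S]\in K\Leftrightarrow C[S']\in K$ for all contexts $C$. Let $Q$ be the set of classes $[S]$, and let $F\subseteq Q$ consist of the classes contained in $K$. Replacing a subtree by an equivalent one preserves the class of a tree. Hence there is a function
\[
\Delta\colon\cP(\Pi)\times\cM(D\times Q)\to Q
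\]
that gives the class of a tree from the label of its root and from the directions and classes of the subtrees at the children of the root.

\begin{lemma}\label{index}
The set $Q$ is finite.
\end{lemma}
\begin{proof}
Given a simple $G\in\cC$ and a dart $e=(u,d,v)$, let $\cut(G,e)$ be the piece $H=G-e$ whose only ports are $H_{1,d}=\{v\}$ and $H_{2,\bar d}=\{u\}$. Note that $(G-e)\oplus_{u,v}\cut(G,e)$ covers $G$. Say that this piece \textbf{$n$-displays} $(d,S)$ if the $n$-ball of $v$ in $G-e$ is isomorphic to $S_n$ and does not contain $u$. It then also $n'$-displays $(d,S)$ for all $n'<n$. Let $\Theta_d(S)$ be the set of types that contain, for every $n$, a piece that $n$-displays $(d,S)$. There are finitely many sets of types. It therefore suffices to show that if $C$ is a context with direction $d$, $\Theta_d(S)=\Theta_d(S')$ and $C[S]\in K$, then $C[S']\in K$.

Let $\ell$ be the depth of the chosen node of $C$. For each $n>\ell$, Proposition \ref{cover} and \eqref{eqK} give a simple $(G^n,w^n)\in\cC\setminus P$ in which the $(\ell+1+n)$-ball of $w^n$ is isomorphic to $C[S]_{\ell+1+n}$. Let $e^n=(u^n,d,v^n)$ be the dart leading to the root of $S$. Then $\cut(G^n,e^n)$ $n$-displays $(d,S)$. Some type occurs among these pieces for infinitely many $n$, and this type lies in $\Theta_d(S)=\Theta_d(S')$. For each such $n$, choose a piece $H$ of this type that $n$-displays $(d,S')$.

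The model $(G^n-e^n)\oplus_{u^n,v^n}\cut(G^n,e^n)$ covers $G^n$, so $\varphi(w^n)$ fails in it by \eqref{eqK}. By Lemma \ref{compose}, it also fails in $M=(G^n-e^n)\oplus_{u^n,v^n}H$. In $G^n-e^n$, the $n$-ball of $w^n$ is $C_n$ and does not contain $v^n$. In $H$, the $n$-ball of the first port is $S'_n$ and does not contain the second port. Thus the $n$-ball of $w^n$ in $M$ is $C[S']_n$. Since $n$ can be arbitrarily large, $C[S']\in K$.
\end{proof}

We next want to change the number of children of a node. This takes some care, since we cannot attach an infinite subtree to a finite model. A \textbf{marking} of a model is a map $\eta$ from its darts to $Q$. The \textbf{kind} of a dart $e$ is $(\dir(e),\eta(e),\eta(\bar e))$. The \textbf{star} of a node $v$ consists of $V(v)$ and the multiset of kinds of the darts in $E(v)$. The marking is \textbf{consistent} if all $v$ and all $e\in E(v)$ satisfy
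\[
\eta(\bar e)=\Delta\big(V(v),\ms{(\dir(f),\eta(f))\mid f\in E(v)\setminus\{e\}}\big).
\]
The \textbf{value} of $v$ is the right-hand side with no dart omitted. Both the value of $v$ and the consistency condition at $v$ depend only on the star of $v$.

The \textbf{canonical marking} gives a dart $e\in E(u)$ the class of the subtree of $U(M,u)$ rooted at the one-dart walk $e$. It is consistent, it gives each node $v$ the value $[U(M,v)]$, and it is preserved by coverings.

\begin{lemma}\label{marking}
If $M\in\cC$ has a consistent marking $\eta$ in which the value of $w$ lies in $F$, then $(M,w)\notin P$.
\end{lemma}
\begin{proof}
Fix $n$. For each walk of length $n+1$ in $U(M,w)$, with last dart $e$, replace the subtree at that walk by a tree of class $\eta(e)$. By consistency and downward induction, the subtree at any shorter walk ending in a dart $f$ now has class $\eta(f)$. So the class of the new tree is the value of $w$, and the new tree lies in $K$. Since $K$ is closed, $U(M,w)\in K$, and \eqref{eqK} applies.
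\end{proof}

\begin{lemma}\label{pump}
There is a $k_0\ge1$ with the following property. Let $T=U(M,w)$ with $(M,w)\in\cC\setminus P$. Suppose that at least $k_0$ children of some node of $T$ are reached by darts of the same canonical kind. Then deleting or duplicating the subtree at one of these children gives a tree in $K$.
\end{lemma}
\begin{proof}
Suppose not. Then there are counterexamples $T^1,T^2,\dots$, with nodes $u^1,u^2,\dots$, in which the number of children in question tends to infinity. Let $\sigma^i$ be the multiset of kinds in the star of $u^i$. Passing to a subsequence, we may assume that all the $u^i$ have the same label and that the offending kind is always the same kind $\kappa$. We may also assume that each multiplicity in $\sigma^i$ is constant or strictly increasing in $i$, the latter being the case for $\kappa$. Put $\zeta=\sigma^2-\sigma^1$ and $\zeta'=\zeta-\ms{\kappa}$.

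Fix $i$ with $\sigma^i\ge(N+1)\zeta$, and select $N$ children of $u^i$ reached by darts of kind $\kappa$. Let $S$ be the subtree at a child of $u^2$ reached by a dart of kind $\kappa$. Let $T(j)$ result from $T^i$ by replacing the $N$ selected subtrees with $j$ copies of $S$, attached in the same direction. These subtrees all have the same class. Hence $T(N-1)$ and $T(N+1)$ are equivalent to the results of a deletion and of a duplication, respectively. We obtain a contradiction by showing that both lie in $K$.

Let $n$ exceed the depth of $u^i$. Proposition \ref{cover} gives the following simple models in $\cC$, which we mark canonically.
\begin{itemize}
\item A model $G$ with a node $w$ whose unravelling is $T^i$ and whose $n$-ball is a tree. Let $u$ be the node corresponding to $u^i$, and let $(G',u')$ be a second copy of $(G,u)$.
\item A model $A$ with a node $a$ whose unravelling is $T^2$ re-rooted at $u^2$ and whose $(n+1)$-ball is a tree. Choose $Z\subseteq E(a)$ with multiset of kinds $\zeta$, containing the dart $e_0$ that leads to $S$.
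\item A model $B$ with a node $b$ that has the same star as $u^1$.
\end{itemize}
Take the disjoint union of $G$, $G'$ and copies $(A_l,a_l)$ and $(B_l,b_l)$ for $l\in[N]$. To \emph{move} a dart means to change its tail, keeping its direction, its head and the marks on it and its reverse. This does not affect the star of the head. For each $l\in[N]$, do the following.
\begin{enumerate}
\item Move the copy of $e_0$ from $a_l$ to $u$, and the other darts of the copy of $Z$ from $a_l$ to $u'$.
\item Move the dart leading to the $l$th selected child from $u$ to $b_l$. Also move original darts of $u'$, with multiset of kinds $\zeta'$, from $u'$ to $b_l$.
\end{enumerate}
There are enough darts because $\sigma^i\ge(N+1)\zeta$. The moved darts have distinct heads and now join different summands, so the resulting model $M^*$ is simple. The nodes $a_l$ and $b_l$ have exchanged stars, and every other node has its old star. The marking is therefore still consistent, and $w$ still has the value $[T^i]\in F$. By Lemma \ref{marking}, $(M^*,w)\notin P$.

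Now $M^*=M_0\oplus_{u,u'}NH$. Here $M_0$ is the submodel of $M^*$ on the nodes of $G$, $G'$ and the $B_l$, and $H$ is $A-Z$ with the heads of the darts in $Z$ as ports. By Lemma \ref{compose}, $(M_0\oplus_{u,u'}jH,w)\notin P$ for $j=N\pm1$. In $M_0$, the $n$-ball of $w$ is $T^i_n$ without the selected subtrees, and it does not contain $u'$. In $H$, the $n$-ball of the head of $e_0$ is $S_n$ and contains no other port. Hence the $n$-ball of $w$ in $M_0\oplus_{u,u'}jH$ is $T(j)_n$. Since $n$ can be arbitrarily large, $T(N\pm1)\in K$.
\end{proof}

\begin{lemma}\label{threshold}
There is a $k$ such that $\Delta(\alpha,\mu)=\Delta(\alpha,\mu_{|k})$ for all $\alpha$ and $\mu$.
\end{lemma}
\begin{proof}
Put $k=k_0|Q|^2$. Suppose that a node of a tree $T\in K$ has $d$-children $v_1,\dots,v_k$ whose subtrees all have class $q$. For every large $n$, identify $T_n$ with the $n$-prefix of the unravelling of a member of $\cC\setminus P$. In that unravelling, at least $k_0$ of the $v_l$ are reached by darts of the same kind. Choose one of these. Some $v_l$ is chosen for infinitely many $n$. By Lemma \ref{pump} and closedness, deleting or duplicating the subtree of $T$ at this $v_l$ gives a tree in $K$. The same then holds for every $d$-child of class $q$ of the same node, since the resulting trees are equivalent.

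Now let the root of a tree $S$ have at least $k$ $d$-children of class $q$, and let $S'$ result from duplicating one of their subtrees. The previous paragraph shows that $S\in K\Leftrightarrow S'\in K$, and that $C[S]\in K\Leftrightarrow C[S']\in K$ for all $C$. Thus $\Delta(\alpha,\mu)=\Delta(\alpha,\mu+\ms{(d,q)})$ whenever $\mu(d,q)\ge k$.
\end{proof}

We can now prove the first main lemma.

\begin{proof}[Proof of Lemma \ref{toprogram}]
Put $\Ext_t(T)=\{[T']\mid T'_t\cong T_t\}$. Suppose that the root of $T$ has label $\alpha$, and that its children have directions $d_l$ and subtrees $S^l$. Then $\Ext_0(T)$ is the range of $\Delta(\alpha,\cdot)$, and
\[
\Ext_{t+1}(T)=\{\Delta(\alpha,\ms{(d_l,q_l)}_l)\mid q_l\in\Ext_t(S^l)\text{ for all }l\}.
\]
We design head predicates $X_q$, for $q\in Q$, such that $X_q$ holds at the root of $T$ at stage $t$ exactly when $q\notin\Ext_t(T)$.

Let $\nu$ range over the multisets over $D\times Q$ with multiplicities at most $k$, and write $\nu(d,Y)=\sum_{q\in Y}\nu(d,q)$. We claim that the $q_l\in\Ext_t(S^l)$ can be chosen so that $\ms{(d_l,q_l)}_l$ truncates to $\nu$ if and only if the following hold for all $d\in D$ and $Y\subseteq Q$.
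\begin{enumerate}[label=(\roman*)]
\item At least $\nu(d,Y)$ of the $d$-children have $\Ext_t(S^l)\cap Y\ne\emptyset$.
\item If $\nu(d,q)<k$ for all $q\in Y$, then at most $\nu(d,Y)$ of the $d$-children have $\Ext_t(S^l)\subseteq Y$.
\end{enumerate}
Necessity is clear. For sufficiency, fix $d$ and create $\nu(d,q)$ compulsory places for each $q$. When $\nu(d,q)=k$, add as many optional places for $q$ as there are children. The child with subtree $S^l$ may take a place for $q$ if $q\in\Ext_t(S^l)$. By Hall's theorem, (i) gives a matching that fills all compulsory places, and (ii) gives one that places all $d$-children. The Mendelsohn--Dulmage theorem \cite{MD} states that if two sets on opposite sides of a finite bipartite graph can each be covered by a matching, then a single matching covers both. This proves the claim.

Assuming that the $X_q$ have their intended meaning at stage $t$, failures of (i) and (ii) are expressed by the atoms
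\[
\Box^d_{<\nu(d,Y)}\bigwedge_{q\in Y}X_q\quad(\text{where }\nu(d,Y)\ge1)
\qquad\text{and}\qquad
\Diamond^d_{\ge\nu(d,Y)+1}\bigwedge_{q\notin Y}X_q ,
\]
where the second atom is used only for sets $Y$ as in (ii). Let $\xi_\nu$ be the disjunction of all these atoms, and let $\hat\alpha$ be the conjunction of literals that describes the label $\alpha$. The body of $X_q$ is
\[
\psi_q=\bigvee_{\alpha\subseteq\Pi}\Big(\hat\alpha\wedge\bigwedge_{\nu\,:\,\Delta(\alpha,\nu)=q}\xi_\nu\Big).
\]
At stage $0$ every $\xi_\nu$ is false, so $X_q$ is correct by Lemma \ref{threshold}. The claim and the same lemma give the induction step. Finally, add an appointed predicate with body $\bigwedge_{q\in F}\psi_q$. It holds at the root at stage $t$ exactly when no member of $K$ has the $t$-prefix $T_t$. By the definition of $K$, this is the required condition.
\end{proof}

\subsection{Auxiliary results on automata}

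We now turn to Lemma \ref{fromprogram}. This subsection shows how an automaton can be iterated without a global signal, and how it can use an orientation that is not stored anywhere.

A \textbf{procedure} is a bounded finite automaton that is started from a given configuration and has a set of \textbf{halting} states, which are never left. We also run procedures on locally finite multigraphs with edge labels from a finite set; the labels then play the part of the directions. A procedure \textbf{halts within $R$ rounds} if all nodes are in halting states in round $R$. A \textbf{restart map} sends halting states to states, and its fixed points are called \textbf{final}. The next lemma is a finite-state form of Awerbuch's synchronizer \cite{Awe}.

\begin{lemma}\label{iterate}
For every procedure $\Phi$ with a restart map, there is a procedure $\Phi^*$ with the following property. Let $g_0,g_1,\dots$ be configurations such that $\Phi$, started from $g_p$, halts within $R_p$ rounds, and restarting all nodes then gives $g_{p+1}$. When $\Phi^*$ is started from $g_0$, each node $u$ passes through \textbf{runs} $0,1,2,\dots$. It enters run $p$ holding $g_p(u)$, and does so by round $\sum_{p'<p}(R_{p'}+1)$. This continues until it enters a run in a final state, at which point it halts.
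\end{lemma}
\begin{proof}
A node is at \textbf{position} $(p,j)$ when it holds its $\Phi$-state from round $j$ of the computation on $g_p$. It stores that state, the preceding one if $j>0$, and $p$ and $j$ modulo $3$. It is \textbf{done} if its current $\Phi$-state is halting. A node that enters a run in a final state halts; its $\Phi$-state would be the same in all later runs. Every other node, at position $(p,j)$, follows the first applicable rule below. Halted neighbours are disregarded in the conditions.
\begin{enumerate}[label=(\alph*)]
\item If some neighbour is in run $p-1$, wait.
\item If the node and all its neighbours in run $p$ are done, apply the restart map and move to $(p+1,0)$.
\item If no neighbour is at $(p,j-1)$, move to $(p,j+1)$. A done node keeps its $\Phi$-state. Any other node applies the transition function of $\Phi$ to the round-$j$ states of all its neighbours.
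\item Otherwise wait.
\end{enumerate}
The rules preserve the following invariant for adjacent nodes that have not halted. Either they are in the same run and their rounds differ by at most one, or one is done in some run $p$ and the other is at $(p+1,0)$. Hence the residues modulo $3$ suffice to evaluate the conditions. Moreover, if a node halts on entering run $p$, then its neighbours in earlier runs are already done. So a node that applies the transition function in (c) sees all the states it needs, and the simulation is correct. The conditions are existence tests, so $\Phi^*$ is bounded.

Suppose that all nodes that have not halted are at positions lexicographically at least $(p,j)$. One round later they are all at least at $(p,j+1)$. If $j\ge R_p$, they are even at least at $(p+1,0)$. This gives the time bound.
\end{proof}

Call an orientation of a locally finite multigraph \textbf{$c$-replayable} if every vertex has in-degree at most $c$ or out-degree at most $c$, and there is a \textbf{potential}, that is, a map from the vertices to $\N$ that strictly increases along every arc. The \textbf{degree data} of a vertex are its in-degree and out-degree, both capped at $c+1$. A vertex $r$ \textbf{passes the test} for a set $Y$ of vertices in the following two cases:
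\begin{itemize}
\item its in-degree is $i\le c$, and at least $i$ edges at $r$ have their other end in $Y$;
\item its in-degree exceeds $c$, its out-degree is $o\le c$, and at most $o$ edges at $r$ have their other end outside $Y$.
\end{itemize}
The test refers only to the degree data and the unoriented graph. It is a bounded version of the familiar way of sorting an acyclic graph by its in-degrees.

\begin{lemma}\label{test}
In a $c$-replayable orientation, a vertex whose predecessors all lie in $Y$ passes the test for $Y$. Conversely, suppose that $Y$ is closed under predecessors and that $r\notin Y$ passes the test for $Y$. Then the incoming edges of $r$ are exactly the edges at $r$ whose other end lies in $Y$.
\end{lemma}
\begin{proof}
The first claim is immediate. In the second, no successor of $r$ lies in $Y$, so every edge between $r$ and $Y$ is incoming. In both cases of the test, the number of these edges is at least the in-degree.
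\end{proof}

Consider a bipartite multigraph with a left and a right side, in which each edge carries a label from a non-empty finite set $Z$ and a bit. For $z\in Z$, let $O_z$ consist of the edges with label $z$, directed from left to right if the bit is $1$ and from right to left otherwise.

\begin{lemma}\label{replay}
Fix $Z$ and $c$. For every procedure $\Psi$ that reads labels and bits, there is a procedure $\Psi'$ that reads only labels and has the following property. Suppose that each $O_z$ is $c$-replayable with a potential bounded by $h$, and that $\Psi$ halts within $R$ rounds. Give each vertex its initial $\Psi$-state, its side and its degree data in every $O_z$. Then $\Psi'$ halts within $(R+h+1)(h+2)$ rounds, with every vertex holding its halting $\Psi$-state.
\end{lemma}
\begin{proof}
We define a procedure $\Phi$ that performs one round of $\Psi$, and take $\Psi'=\Phi^*$. A vertex $r$ stores its given data and a $\Psi$-state. It has a \textbf{role} $(r,z)$ for each $z\in Z$, which we regard as a vertex of $O_z$. Roles can be marked as \textbf{fired} or as \textbf{retired}, and initially none is marked. The $\Psi$-states and the retired roles change only at restarts. We maintain that the retired roles are closed under successors and belong to vertices whose $\Psi$-state is halting.

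In each round of $\Phi$, an unmarked role $(r,z)$ fires if it passes the test in $O_z$ for the set of fired roles. By Lemma \ref{test}, this set stays closed under predecessors. By the same lemma, at the moment of firing the role can tell which of its edges are incoming, and hence, knowing its side, what their bits are. At that moment it records the multiset of pairs (bit, $\Psi$-state at the other end) over its edges, truncated at the bound of $\Psi$. It also records whether all its successors are retired. A vertex halts in $\Phi$ when all its roles are marked. The predecessors of an unretired role are unretired, so an unretired role with potential $i$ fires by round $i+1$. Thus $\Phi$ halts within $h+1$ rounds.

The restart map acts as follows. If the $\Psi$-state is not halting, then all roles of the vertex have fired, and their records determine the next $\Psi$-state. If it is halting, it is kept, and each role that found all its successors retired is now retired. In both cases the fired marks and the records are erased. This preserves the invariant, and each run simulates one round of $\Psi$.

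After $R$ runs all $\Psi$-states are halting. After $R+1+i$ runs, all roles with potential at least $h-i$ are retired. So after $R+h+1$ runs all states are final, and Lemma \ref{iterate} gives the bound.
\end{proof}

\subsection{Encoding messages by orientations}

Fix a non-backtracking program $\Lambda$ with $m$ atoms. For an atom $A$, let $d_A$, $j_A$ and $\theta_A$ be its direction, number and argument, and put $c=\sum_Aj_A$. Below, ``determines'' always refers to a function that depends only on $\Lambda$.

Let $M$ be a model. For a dart $e\in E(u)$ and an integer $t$, we define a set $y^t(e)$ of atoms, the \textbf{message} on $e$ at time $t$. For $t\le0$ it is empty. Let $t\ge1$. For a dart $f=(u,d_A,v)$, evaluate the head predicates, and then $\theta_A$, from the label $V(v)$ and the atoms in $y^{t-1}(\bar f)$. Let $J^t_A(u)$ be the set of those $f$ for which the result is true if $A$ is a diamond, and false if $A$ is a box. Put
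\begin{equation}\label{eqmsg}
A\in y^t(e)\iff
\begin{cases}
|J^t_A(u)\setminus\{e\}|\ge j_A&\text{if $A$ is a diamond,}\\
|J^t_A(u)\setminus\{e\}|<j_A&\text{if $A$ is a box.}
\end{cases}
\end{equation}
By induction, $y^t(e)$ is the set of atoms that hold at stage $t$ at any walk ending in $\bar e$ in an unravelling of $M$. The atoms that hold at the root of $U(M,u)$ are given by \eqref{eqmsg} with no dart omitted. Since $\Lambda$ is positive, messages grow with $t$.

The \textbf{status} of $A$ at $u$ at a time $t\ge1$ is \textbf{critical} if $|J^t_A(u)|=j_A$. It is \textbf{on} if $A$ is a diamond and $|J^t_A(u)|>j_A$, or $A$ is a box and $|J^t_A(u)|<j_A$. In the remaining cases, and whenever $t\le0$, it is \textbf{off}. The label of $u$ and its statuses at time $t$ determine whether $\Lambda$ accepts $U(M,u)$ at stage $t$. We shall use the following facts, where $e=(u,d,v)$.
\begin{enumerate}[label=(S\arabic*)]
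\item A status only moves forward in the order off, critical, on. As long as the status of $A$ at $u$ stays the same, so does the membership of $A$ in $y^t(e)$.
\item The message $y^t(e)$ contains all atoms that are on at $u$ at time $t$ and none that are off. If $A$ is critical, then $A\notin y^t(e)$ if and only if $\beta^e_A(y^{t-1}(\bar e))$ holds, where $\beta^e_A$ is a monotone Boolean function that depends only on $A$, $d$ and $V(v)$.
\item At any time, all but at most $c$ darts in $E(u)$ carry the same message.
\end{enumerate}
Fact (S1) holds because $J^t_A(u)$ grows for diamonds and shrinks for boxes, and is therefore constant while $A$ is critical. In (S2), the function $\beta^e_A$ is ``$d=d_A$ and $\theta_A$'' for a diamond, and ``$d\ne d_A$ or $\theta_A$'' for a box. For (S3), discard the darts in $J^t_A(u)$ for all critical $A$.

Let $\tau(u,A)$ be the first time at which $A$ is not off at $u$, or $\infty$ if there is none. The \textbf{record} $\rho^t(u)$ consists of $V(u)$, the statuses at time $t$, and the \textbf{list} of the atoms that are not off. The list is sorted by $\tau(u,\cdot)$, with ties broken in a fixed way. The times themselves are not recorded. The record changes only when a status does, hence at most $2m$ times. Also, $\rho^t(u)$ and the statuses at time $t+1$ determine $\rho^{t+1}(u)$. The \textbf{colour} of $u$ at time $t\in\N$ is
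\[
\chi^t(u)=(\rho^{t-4m-1}(u),\dots,\rho^t(u)).
\]

A dart $e=(u,d,v)$ is \textbf{quiet at} $s$ if neither the record of $u$ nor that of $v$ changes from time $s$ to $s+1$. By (S1), the messages on $e$ and $\bar e$ then do not change either. Let $s=s_t(e)$ be the last time before $t$ at which $e$ is quiet. The two records together change at most $4m$ times. Hence $s\ge t-4m-1$, and $t-s$ is determined by $\chi^t(u)$ and $\chi^t(v)$. For $i\in[m]$, let $\lambda^t_i(e)=1$ if the list in $\rho^s(u)$ has an $i$th entry and that entry belongs to $y^s(e)$, and let $\lambda^t_i(e)=0$ otherwise. For $0\le i\le m$, put
\[
\pi^t_i(e)=\big(d,\chi^t(u),\chi^t(v),\lambda^t_1(e),\dots,\lambda^t_i(e)\big).
\]
We call $\pi^t(e)=\pi^t_m(e)$ the \textbf{profile} of $e$. The \textbf{code} of a node $u$ is
\[
\gamma^t(u)=\big(\chi^t(u),\ \ms{\pi^t(e)\mid e\in E(u)}_{|c+1}\big).
\]
There are finitely many possible profiles and codes. At each dart and node, the messages, colours, bits, profiles and codes are eventually constant in $t$. We denote their eventual values by the superscript $\infty$.

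\begin{lemma}\label{profile}
Let $e=(u,d,v)$ and $t\in\N$.
\begin{enumerate}
\item The profile $\pi^t(e)$ determines $y^t(e)$, $y^t(\bar e)$ and $\pi^t(\bar e)$.
\item Together with $\chi^{t+1}(u)$ and $\chi^{t+1}(v)$, it determines $\pi^{t+1}(e)$.
\item The code $\gamma^t(u)$ determines $\chi^{t+1}(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $s=s_t(e)=s_t(\bar e)$. The profile determines $t-s$, the message $y^s(e)$ and the records of both ends from time $s$ to $t$. By (S2) it determines $y^{s+1}(\bar e)$, which equals $y^s(\bar e)$. Repeated use of (S2) now gives both messages at all times from $s$ to $t$. This proves 1, and also 2, since $s\le s_{t+1}(e)\le t$. By 1, the code determines $\min(|J^{t+1}_A(u)|,c+1)$ for each $A$. As $j_A\le c$, it determines the statuses at time $t+1$, which gives 3.
\end{proof}

The \textbf{double} of $M$ is the bipartite multigraph with vertices $u^{\sL}$ and $u^{\sR}$ for each node $u$, and with one edge between $u^{\sL}$ and $v^{\sR}$ for each dart $(u,d,v)$. We identify this edge with the dart. For $i\in[m]$, let $O^t_{i,z}$ consist of the edges $e$ with $\pi^t_{i-1}(e)=z$, directed from left to right if $\lambda^t_i(e)=1$ and from right to left otherwise. By Lemma \ref{profile}, the code $\gamma^t(u)$ determines the degree data of $u^{\sL}$ and $u^{\sR}$ in every $O^t_{i,z}$. The following lemma is the central step towards Lemma \ref{fromprogram}.

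\begin{lemma}\label{orient}
For all $t\in\N\cup\{\infty\}$, every $O^t_{i,z}$ is $c$-replayable. If $t$ is finite, there is a potential bounded by $2t+1$.
\end{lemma}
\begin{proof}
First let $t$ be finite. All edges $e=(u,d,v)$ of $O^t_{i,z}$ have the same time $s=s_t(e)$, the same direction, and the same records $\rho^s(u)$ and $\rho^s(v)$.

We start with the degrees. By (S3), all but at most $c$ of the edges at $u^{\sL}$ have the same message $y^s(e)$, and hence the same orientation. Likewise, all but at most $c$ of the edges at $v^{\sR}$ have the same message $y^s(\bar e)$. By (S2), these edges have the same message $y^{s+1}(e)=y^s(e)$, and hence the same orientation. So every vertex has in-degree or out-degree at most $c$.

To find a potential, we show that one of the following holds. Either $\lambda^t_i$ is constant on $O^t_{i,z}$, or there are atoms $A$ and $B$ from the lists of $\rho^s(u)$ and $\rho^s(v)$, respectively, such that all its edges satisfy
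\begin{equation}\label{eqrace}
\lambda^t_i(e)=0\iff\tau(v,B)<\tau(u,A).
\end{equation}
The alternative, and the constant or the atoms, will depend only on $z$.

If the list in $\rho^s(u)$ has no $i$th entry, or if that entry is on, then the bit is constant. So let the $i$th entry be a critical atom $A$. Fix an edge $e=(u,d,v)$, and write $y^r=y^r(e)$ and $x^r=y^r(\bar e)$. The atom $A$ is critical at $u$ at all times from $\tau(u,A)$ to $s+1$. By (S1) and (S2), the condition $A\notin y^s$ is equivalent both to $\beta^e_A(x^{\tau(u,A)-1})$ and to $\beta^e_A(x^s)$. Monotonicity now gives
\begin{equation}\label{eqA}
A\notin y^s\iff\beta^e_A(x)\qquad\text{whenever }x^{\tau(u,A)-1}\subseteq x\subseteq x^s.
\end{equation}
In the same way, every atom $B$ that is critical at $v$ at time $s$ satisfies
\begin{equation}\label{eqB}
B\notin x^s\iff\beta^{\bar e}_B(y)\qquad\text{whenever }y^{\tau(v,B)-1}\subseteq y\subseteq y^s.
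\end{equation}

Let $y^*$ consist of the members of $y^s$ among the first $i-1$ entries of the list of $u$. Let $x^*$ consist of the atoms that are on at $v$ at time $s$, together with those critical atoms $B$ for which $\beta^{\bar e}_B(y^*)$ fails. Both sets depend only on $z$. Finally, let
\[
I=\{B\mid\tau(v,B)<\tau(u,A)\},
\]
which is an initial segment of the list in $\rho^s(v)$.

Let $B\in I$ be critical. Every atom in $y^{\tau(v,B)-1}$ ceased to be off at $u$ strictly before $A$ did, so $y^{\tau(v,B)-1}\subseteq y^*\subseteq y^s$. By \eqref{eqB}, $B\in x^s$ if and only if $B\in x^*$. The other atoms in $I$ are on and belong to both sets. Therefore
\[
x^{\tau(u,A)-1}\subseteq x^s\cap I=x^*\cap I\subseteq x^s,
\]
and \eqref{eqA} shows that $\lambda^t_i(e)=0$ if and only if $\beta^e_A(x^*\cap I)$ holds. As a function of the initial segment $I$, this condition is monotone and depends only on $z$. So it is either constant or says that $I$ contains one particular atom $B$, which is \eqref{eqrace}.

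If the bit is constant, a potential with values $0$ and $1$ suffices. Under \eqref{eqrace}, give the potential $2\tau(u,A)$ to $u^{\sL}$ and $2\tau(v,B)+1$ to $v^{\sR}$, except that isolated vertices get $0$. These values increase along every arc and are at most $2t+1$.

Now let $t=\infty$. Any finite set of edges has its eventual profiles at some finite time. The degree bound follows, since each vertex has finitely many edges. The dichotomy above is a statement about single edges that depends only on $z$, so it holds for $O^\infty_{i,z}$ as well, and the same potential works.
\end{proof}

\subsection{Expressing programs with distributed automata and MSO}

We now have everything needed for the second main lemma.

\begin{proof}[Proof of Lemma \ref{fromprogram}]
\textbf{The automaton.} We first build a single procedure $\Phi$ that turns $\gamma^t$ into $\gamma^{t+1}$ for every $t\in\N$.

Label each edge $e$ of the double by $\pi^t(e)$, and give $u^{\sL}$ and $u^{\sR}$ their side and the code $\gamma^t(u)$. By Lemma \ref{profile}, the label of an edge $e$ and the codes at its ends determine $\pi^{t+1}(e)$. Hence there is a procedure $\Psi_m$ that halts in one round with $u^{\sL}$ holding $\gamma^{t+1}(u)$.

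For $i=m,\dots,1$, view $\pi^t_i$ as the label $\pi^t_{i-1}$ together with the bit $\lambda^t_i$, and let $\Psi_{i-1}$ be the procedure that Lemma \ref{replay} gives for $\Psi_i$. The hypothesis of that lemma holds with $h=2t+1$ by Lemma \ref{orient}, and the degree data are supplied by the codes. None of these procedures depends on $t$ or $M$. The last one, $\Psi_0$, halts within $O((t+1)^{m+1})$ rounds and reads only the labels $\pi^t_0(e)=(d,\chi^t(u),\chi^t(v))$.

The procedure $\Phi$ runs on $M$ itself. A node $u$ keeps a copy of $\gamma^t(u)$ and simulates $\Psi_0$ at both $u^{\sL}$ and $u^{\sR}$, halting when both have halted. This is possible because the edges at these two vertices are the darts in $E(u)$ and their reverses, respectively, and their labels are determined by the directions and the stored codes. The restart map sends a halting state to the initial state for the newly computed code.

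The automaton computes $\gamma^0$ in its first round; this code depends only on the label of the node and on the truncated multiset of directions and labels of its neighbours. It then runs $\Phi^*$. By Lemma \ref{iterate}, each node $u$ stores $\gamma^0(u),\gamma^1(u),\dots$ in turn, and reaches $\gamma^t(u)$ within $O((t+1)^{m+2})$ rounds. The code $\gamma^t(u)$ determines whether $\Lambda$ accepts $U(M,u)$ at stage $t$, and we choose the accepting states accordingly.

\textbf{The formula.} An arbitrary assignment $\gamma$ of codes to the nodes can be represented by finitely many set variables, and a set of vertices of the double by two. For $i=0,\dots,m$ we define a labelling $\pi^\gamma_i$ of the darts such that, for each $d$ and $z$, the relation $\pi^\gamma_i(u,d,v)=z$ between $u$ and $v$ is $\MSO$-definable from $\gamma$. All decoding functions are extended arbitrarily to arguments that cannot really occur.

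The labelling $\pi^\gamma_0$ is read from the direction and the colours in $\gamma$. Suppose that $\pi^\gamma_{i-1}$ is defined and that $e=(u,d,v)$ has label $z$. Consider the test in the graph of edges with label $z$, using the degree data that $\gamma$ prescribes for $i$ and $z$. The test counts only up to $c+1$, so it is definable. Call a set $Y$ \textbf{admissible} if it contains every vertex other than $v^{\sR}$ that passes the test for $Y$. We obtain $\pi^\gamma_i(e)$ by appending a bit to $z$, which is $1$ exactly when $u^{\sL}$ belongs to all admissible sets.

We claim that $\pi^\gamma_i=\pi^\infty_i$ when $\gamma=\gamma^\infty$. This is clear for $i=0$. Assume it for $i-1$, and let $Y^*$ be the set of vertices that are not reachable from $v^{\sR}$ in $O^\infty_{i,z}$ by a directed path, possibly of length $0$. This set is closed under predecessors. Every vertex outside $Y^*$ other than $v^{\sR}$ has a predecessor outside $Y^*$, so it fails the test by Lemma \ref{test}. Hence $Y^*$ is admissible. By the first part of that lemma and induction on the potential, every admissible set contains $Y^*$. Since the orientation is acyclic, $u^{\sL}\in Y^*$ exactly when $e$ is directed from left to right. This proves the claim.

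Let $y^\gamma(e)$ be the message that Lemma \ref{profile} decodes from $\pi^\gamma_m(e)$. Call $\gamma$ \textbf{safe} if one application of \eqref{eqmsg} to the messages $y^\gamma$ gives a subset of $y^\gamma(e)$ on every dart $e$. The required $\MSO$-formula says of a node $w$: for every safe $\gamma$, the body of the appointed predicate holds at $w$ when the atoms are evaluated from $y^\gamma$ by \eqref{eqmsg} with no dart omitted.

If $\gamma$ is safe, then $y^t(e)\subseteq y^\gamma(e)$ for all $t$ and $e$, by induction. So the formula holds whenever $\Lambda$ accepts. Conversely, the assignment $\gamma^\infty$ yields the messages $y^\infty$, and it is safe because each $E(u)$ is finite. If the formula holds at $w$, then the appointed predicate holds with respect to $y^\infty$. Since $E(w)$ is finite, it holds at a finite stage.
\end{proof}

The main theorem is now a combination of the two main lemmas.

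\begin{proof}[Proof of Theorem \ref{main}]
Assume 1. Then $P$ is open, so the program $\Lambda$ of Lemma \ref{toprogram} defines $P$ over $\cC$. This gives 2. Lemma \ref{fromprogram} shows that 2 implies 3. Bounded $\FCMPA$s translate into $\GNNR$s, so 3 implies 1.

The first implication uses the network only to see that $P$ is open. Hence an $\MSO_2$-definable property that is expressible by a $\GNNR$, a $\GNNF$ or a $\GMSC$-program is expressible by a bounded $\FCMPA$, and therefore by all three.

Suppose that a $\GNNR$ expressing $P$ accepts $(M,w)$ in round $t$. It then accepts every pointed model whose unravelling has the same $t$-prefix, so $\Lambda$ accepts at stage $t$ by Lemma \ref{toprogram}. If $M$ is finite, the statuses change at most $2m|W|$ times in all. Once no status changes in a step from a time $s\ge0$ to $s+1$, no message changes in that step, and nothing changes afterwards. So $\Lambda$ also accepts by stage $2m|W|$. Lemma \ref{fromprogram} now gives the polynomial $f$.
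\end{proof}

We finally return to the setting of \cite{AHKL,AHK}. Let $D=\{+,-\}$, with $R_+$ the accessibility relation of a Kripke model. Call a network or program \textbf{one-way} if it uses only the direction $+$. A one-way non-backtracking program has no opportunity to backtrack. It is therefore an ordinary $\GMSC$-program: read $\Box^+_{<j}\theta$ as $\neg\Diamond^+_{\ge j}\neg\theta$, and obtain the clause for $X(0)$ by replacing all atoms in $\psi_X$ with $\bot$. Call the $\GMSC$-programs of this form \textbf{positive}.

\begin{corollary}\label{oneway}
Over finite Kripke models, and also over finitely branching ones, a node property is definable in $\MSO_2$ and expressible by a one-way $\GNNR$ if and only if it is definable by a positive $\GMSC$-program.
\end{corollary}
\begin{proof}
On these models the stages of a positive program converge to a simultaneous least fixed point, which is $\MSO$-definable. The stages are computed by a one-way bounded $\FCMPA$, and hence by a one-way $\GNNR$.

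Conversely, let $P$ be $\MSO_2$-definable and expressed by a one-way $\GNNR$. Let $\cC$ be the class of finite models or of all models, respectively, and take $K$ and $\Lambda$ as in the proof of Lemma \ref{toprogram}. Given $(M,w)$, let $T$ be the tree of walks from $w$ that use only the direction $+$. We claim that $(M,w)\in P$ if and only if $T\notin K$.

If the network accepts $(M,w)$ in round $t$, then it accepts every pointed model whose unravelling has the $t$-prefix $T_t$, so $T\notin K$. Suppose that it does not accept $(M,w)$. Then it does not accept $T$, and if $T\in\cC$, this gives $T\in K$. In the finite case, take the disjoint union of $T_n$ and $M$, and add $+$-darts from each walk of length $n$ to the successors of its endpoint in $M$. The network behaves at the root of this finite model as it does at $(M,w)$, and the $n$-ball of the root is $T_n$. Again $T\in K$.

Thus $(M,w)\in P$ exactly when $\Lambda$ accepts $T$. No node of $T$ has a child in direction $-$. We may therefore replace the atoms $\Diamond^-_{\ge j}\theta$ by $\bot$ and the atoms $\Box^-_{<j}\theta$ by $\top$, which leaves a positive $\GMSC$-program for $P$.
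\end{proof}

Two simple examples show that Theorem \ref{main} does not extend in certain directions. First, modular counting cannot be added to $\MSO$, since having an even number of neighbours is expressible with reals but not with bounded aggregation \cite{AHKL}. Second, a global readout cannot be added to the networks, even relative to first-order logic. With reals, a node can compare its degree with the size of a simple undirected graph, and so test whether it is adjacent to all other nodes. With bounded aggregation and readout, all nodes of the graphs $K_{n+1}$ and $K_{n,n}$ go through the same states once $n$ is large.

\section{Conclusion}

We have shown that, relative to $\MSO_2$, recurrent GNNs with reals, recurrent GNNs with floats and $\GMSC$ are equally expressive on undirected graphs and under two-way message passing, also when only finite graphs are considered. The properties involved are exactly those defined by non-backtracking programs, and floats need only polynomially more rounds than reals. Our proof does not compute the program from the formula, and it uses acceptance by a visit to an accepting state in an essential way. We leave open whether the degree of the polynomial can be made independent of the property.

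\end{document}
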